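# The Capacity of Relabeled Designs in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflection scores an active learning design by discarding its labels, drawing fresh ones and retraining. We ask whether a design that passes this test also performs well on the labels that were actually collected. The two can differ because an adaptive design retains information about its discarded labels. For decision stumps under arbitrary class-conditional noise, we determine the exact rate at which a learner can be taught by a relabeled design. Under maximum likelihood, this rate is the capacity of the channel that labels every instance *twice*. Under posterior sampling, it is given by a single-letter max–min formula. Both rates exceed the Shannon limit for the original labels whenever the noise has full support, so strategies that are optimal after relabeling fail on their own data. Reflection exploits this gap. We give a model in which myopic and random selection succeed with $O(\log M)$ labels, while reflection, with the exact posterior and exact optimization, has nearly optimal relabeled risk and remains near chance level after $M^{\Omega(1)}$ labels. In contrast, relabeling changes expected information gain by at most a factor of two, and it lowers the risk of a Gaussian linear model by at most one quarter. Both constants are sharp.

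## 1 Introduction

An active learner produces a *design*, the sequence of instances it selects, together with labels for that design. Anonymous (2026) propose to judge the design separately from these labels. Their criterion, *reflection*, draws a model from the posterior, resamples the labels of all previous and candidate instances, and evaluates the retrained classifier. Their Appendix A describes the matching evaluation protocol: run a query strategy, keep its instances, and train on fresh labels. We call the resulting risk the *relabeled risk*. The classifier one deploys is normally trained on the collected labels, and we call its risk the *actual risk*.

For a design fixed in advance, the two risks are equal. In an adaptive design, later instances are functions of earlier labels, so deleting those labels need not remove their information. A learner who knew the query strategy could try to decode them. The learners used in reflection make no such attempt and simply fit a model to the fresh labels. This leads to our question:

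*How much can an ordinary learner gain from labels that were thrown away, and does this gain mislead reflection?*

For decision stumps, maximum likelihood can recover the full value of the discarded labels. With binary labels flipped with probability $1/4$, no strategy learns faster than $0.189$ bits per query from its own labels. After relabeling, the optimal rate is $0.332$ bits per query. A criterion that minimizes relabeled risk can therefore regard a problem as solved before enough labels have been collected to solve it.

**Contributions**

- **Sharp comparisons under logarithmic losses.** In every finite model, relabeling changes expected information gain by a factor between $1/2$ and $2$. In Gaussian linear models, the relabeled risk is at least $3/4$ of the actual risk.
- **The capacity of relabeled designs.** For decision stumps, we determine the optimal learning rate after relabeling, for every finite noise channel and a family of learners ranging from posterior sampling to maximum likelihood.
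- **An exponential separation for reflection.** Exact reflection can need exponentially more labels than myopic or random selection, even while its relabeled risk is nearly optimal.

## 2 Related Work

**Design-based active learning.** Chaudhuri et al. (2015) show that two-stage sampling asymptotically matches the best design for regular likelihood models, and BAIT (Ash et al., 2021) applies their Fisher-information objective to all selected instances. Anonymous (2026) derive this objective from reflection and bound the relabeled risk below by that of an oracle design. They do not compare relabeled and actual risks quantitatively. Myopic risk minimization goes back at least to Roy & McCallum (2001), and Mussmann (2026) analyzes its approximation ratio for linear regression.

**Noisy search and feedback.** Learning a stump with unrestricted queries is the noisy twenty questions problem, whose optimal rate is the channel capacity (Jedynak et al., 2012; Zhou & Hero, 2021). Feedback does not increase this capacity (Shannon, 1956), and the error tends to one above it (Wolfowitz, 1964). In these results, the responses used for decoding are the ones that guided the queries. To our knowledge, the capacity with resampled responses has not been determined. Our construction borrows list reduction with feedback (Ahlswede, 1973) and a confirmation phase (Yamamoto & Itoh, 1979). The two-label upper bound resembles the broadcast cut of a relay channel (Cover & El Gamal, 1979). As in mismatched decoding (Csiszár & Narayan, 1995), the difficulty is that the decoder is prescribed.

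**Decoupling and adaptivity gaps.** The fresh labels form a decoupled tangent sequence for the original ones (de la Peña & Giné, 1999). Bradac et al. (2019) show that resampling independent outcomes along an adaptive path retains half of any monotone submodular utility. Our proof of Theorem 1 adapts their comparison with an observer who sees both sets of outcomes. In our setting, the labels are dependent through the parameter, the utility need not be pointwise submodular, and the comparison is two-sided.

## 3 Relabeling an Adaptive Design

We first define the two risks. We then give two settings in which they remain comparable.

### 3.1 Setup and Formalization

A parameter $\theta\in\Theta$ is drawn from a known prior $\pi$, and an instance $x\in\mathcal X$ has label distribution $p_\theta(\cdot\mid x)$. A query strategy selects $X=(x_1,\dots,x_n)$ and observes $Y=(y_1,\dots,y_n)$. Each $x_t$ may depend on earlier labels and on independent randomness, and each query has fresh noise. As in the formal objectives of Anonymous (2026), we impose no pool constraints.

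Given $\theta$ and the whole run, draw $\tilde y_t\sim p_\theta(\cdot\mid x_t)$ independently. For a training rule and an evaluation risk $R_\theta$, define

$$R_{\rm act}=\mathbb E\,R_\theta(\mathrm{train}(X,Y)),\qquad R_{\rm rel}=\mathbb E\,R_\theta(\mathrm{train}(X,\tilde Y)).$$

In batch mode, let $D_{i-1}=(X_{i-1},Y_{i-1})$ be the data before cycle $i$, and let $\oplus$ denote concatenation. Reflection selects

$$B_i\in\arg\min_{B\in\mathcal X^{b_i}}\ \mathbb E_{\theta\sim\pi(\cdot\mid D_{i-1})}\,\mathbb E_{\tilde Y\sim p_\theta(\cdot\mid X_{i-1}\oplus B)}\,R_\theta\big(\mathrm{train}(X_{i-1}\oplus B,\tilde Y)\big).\tag{1}$$

It therefore minimizes the conditional relabeled risk after the next batch. The *myopic* strategy minimizes the conditional actual risk after the next batch. Logarithms are natural unless we report bits.

### 3.2 Information Gain

Write $\pi(\theta\mid X,Y)\propto\pi(\theta)\prod_t p_\theta(y_t\mid x_t)$, and apply the same formula to the fresh labels. The two expected information gains are

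$$G_{\rm act}=\mathbb E\log\frac{\pi(\theta\mid X,Y)}{\pi(\theta)},\qquad G_{\rm rel}=\mathbb E\log\frac{\pi(\theta\mid X,\tilde Y)}{\pi(\theta)}.$$

Each lies between half and all of the information in the two label sequences together. This gives the following result, proved in App. A.1.

**Theorem 1.** *For every model with finite parameter and label spaces, and every query strategy,*

$$\tfrac12\,G_{\rm act}\le G_{\rm rel}\le 2\,G_{\rm act}.$$

*Neither constant can be improved.*

### 3.3 Cross-Entropy in Gaussian Linear Models

Let $\theta\sim\mathcal N(0,I_d)$ and $p_\theta(\cdot\mid x)=\mathcal N(x^\top\theta,1)$. Training returns the MAP estimate. The risk is the excess cross-entropy $R_\theta(\hat\theta)=\frac12(\hat\theta-\theta)^\top Q(\hat\theta-\theta)$, where $Q$ is the second-moment matrix of the evaluation distribution. The reflection score then has a closed form, derived in App. A.2.

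**Proposition 2.** *Every query strategy satisfies $R_{\rm rel}\ge\frac34R_{\rm act}$, and $3/4$ is the best constant valid in all dimensions. Moreover, suppose $\mathcal X$ is finite and reflection selects one batch after a fixed initial batch. Its actual risk is at most $4/3$ times that of any sequential strategy with the same initial batch and budget.*

Under zero-one loss, no such guarantee holds, as the next two sections show.

## 4 Relabeling for the Zero-One Loss of Decision Stumps

**Stump model and learners.** An instance has $M$ features with values in a finite alphabet $\mathcal A$, and one unknown feature determines the label:

$$\mathcal X=\mathcal A^M,\qquad\Theta=[M]=\{1,\dots,M\},\qquad p_\theta(\cdot\mid x)=W_{x_\theta}.$$

Here $(W_a)_{a\in\mathcal A}$ are distributions on a finite label space, not all equal, and the prior is uniform. When the evaluation features are i.i.d., the excess zero-one risk is a constant times $\mathbf 1\{\hat\theta\ne\theta\}$. We therefore study the probability of selecting the wrong feature.

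For $1\le\beta<\infty$, the rule $\mathrm{train}_\beta$ samples a parameter with probability proportional to its likelihood raised to the power $\beta$. Thus $\beta=1$ is posterior sampling. The rule $\mathrm{train}_\infty$ is maximum likelihood, equivalently MAP, with uniform tie-breaking.

A rate $\rho$ is *achievable after relabeling* if there are strategies with $n$ queries and $M=\lceil e^{\rho n}\rceil$ features such that $P(\mathrm{train}_\beta(X,\tilde Y)\ne\theta)\to0$. Let $C_{\rm rel}(\beta)$ be the supremum of these rates.

**The capacity.** For a pair $(A,U)$ with values in $\mathcal A^2$, let $Z,\tilde Z$ be conditionally independent draws from $W_A$. The ordinary and two-label capacities are

$$C=\max_{P_A}I(A;Z),\qquad C_{\rm two}=\max_{P_A}I(A;Z,\tilde Z)\le2C.$$

Our strategy uses the original labels to maintain a list of plausible features. In each new instance, the listed features receive random values $A$, while all other features share a default value $U$. The fresh labels contradict the default predictions, so the learner also rejects the unlisted features. It thereby inherits the list without seeing the labels that produced it. The fresh labels then provide a second, independent test of the listed features.

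This suggests two constraints on the rate. The two label sequences must contain enough information, and the default predictions must be refuted quickly enough to outweigh the many features that share them. App. B shows that these constraints characterize the optimum over all strategies.

**Theorem 3.** *For $1\le\beta<\infty$,*

$$C_{\rm rel}(\beta)=\sup_{P_{A,U}}\ \min\Big\{I(A;Z,\tilde Z\mid U),\ \ \beta\,\mathbb E\,D_{\rm KL}(W_A\,\|\,W_U)\Big\}.\tag{2}$$

*For maximum likelihood, $C_{\rm rel}(\infty)=C_{\rm two}$. Every rate below capacity is achieved with a number of batches that does not grow with $n$.*

**Implications for evaluation.** If every $W_a$ has full support, then $C_{\rm rel}(\beta)>C$ for all $\beta\ge1$. At rates between these capacities, the relabeled error can tend to zero. By the strong converse (Lemma 5), every estimator based on the original labels then has error tending to one.

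For binary labels flipped with probability $p\in(0,1/2)$, all the learners have the same capacity. With $h$ denoting binary entropy,

$$C=\log2-h(p),\qquad C_{\rm rel}(\beta)=C_{\rm two}=\log 2+h\big(2p(1-p)\big)-2h(p).\tag{3}$$

The ratio tends to $2$ as $p\to1/2$. With many classes, the second term in equation 2 can be decisive. There are sequences of channels with $C_{\rm rel}(1)/C\to1$ and $C_{\rm rel}(\infty)/C\to2$. These consequences are verified in App. B.4.

The oracle lower bound of Anonymous (2026) does not detect this capacity. An oracle can repeat an instance on which the true feature has one value and all others have another. Under maximum likelihood, its label requirement is then independent of $M$. Theorem 3 gives the exact leading term, $(\log M)/C_{\rm two}$, for strategies that must learn $\theta$.

## 5 From the Capacity Gap to the Behavior of Reflection

Theorem 3 uses a specially constructed strategy. We now show that reflection itself exploits the gap. To do so, we add rare instances whose labels are almost worthless.

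**Stumps with rare bins.** Let $\mathcal X=\{0,1\}^M\sqcup[K]$. The parameter $(\theta,\sigma)$ is uniform on $[M]\times\{0,1\}^K$. The clean label is $x_\theta$ for an instance $x$ in the cube and $\sigma_j$ for a bin $j\in[K]$. Each observed label is flipped with probability $p$.

The evaluation distribution places mass $1-1/K$ uniformly on the cube and mass $1/K$ uniformly on the bins. The risk is the zero-one loss, so the Bayes risk is $p$. Training is maximum likelihood with uniform tie-breaking. All strategies start from $n_0=\lceil\alpha\log M\rceil$ independent uniform instances of the cube.

**Theorem 4.** *Let $p\in(0,1/2)$, $0<\alpha\le1/(3C)$ and $\varepsilon>0$. There is $\gamma>0$ such that the following holds for $K=\lceil M^\gamma\rceil$ and all sufficiently large $M$. Let the batch sizes satisfy*

$$b_1\ge\frac{2\log M}{C},\qquad b_1+\dots+b_k\le K.$$

1. *After the first batch, both the myopic strategy and random sampling from the evaluation distribution have $R_{\rm act}\le p+\varepsilon$.*
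2. *After each of the $k$ batches, reflection has*

$$R_{\rm rel}\le p+\varepsilon\qquad\text{and}\qquad R_{\rm act}\ge\tfrac12-\varepsilon.$$

*This holds for every way of breaking ties in equation 1.*

The proof in App. C shows that reflection credits each initial label with $C_{\rm two}$ nats, although that label supplies at most $C$. It purchases about $(\log M-n_0C_{\rm two})/C$ further labels in the cube. Its estimate of the remaining error is then so small that a rare bin offers a larger improvement. A potential argument shows that it is unlikely to purchase the missing labels in any later cycle.

The prior is correct, the model is realizable, and the posterior and minimization are exact. The failure therefore comes from the criterion itself.

## 6 Conclusion

Relabeling an adaptive design does not erase its original labels. For decision stumps, maximum likelihood can recover their entire value, and reflection can mistake that value for progress on the collected data. For information gain, the distortion is at most a factor of two. For Gaussian linear models, the understatement of risk is at most one quarter.

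The capacity theorem and the separation use unrestricted queries. They make no claim about the kernelized approximation of Anonymous (2026) or its empirical performance. Determining how much of the gap survives in a random pool remains open.

## A Comparisons under Logarithmic Losses

### A.1 Proof of Theorem 1

It suffices to treat deterministic strategies, since the inequalities are preserved by averaging. The strategy never sees $\tilde Y$, so we may generate $y_t$ and $\tilde y_t$ together. Let $F_t=(y_s,\tilde y_s)_{s\le t}$. Then $x_t$ is a function of $F_{t-1}$. Set

$$J=I(\theta;F_n),\qquad j_t=I(\theta;y_t\mid F_{t-1})=I(\theta;\tilde y_t\mid F_{t-1}).$$

Given $\theta$ and $F_{t-1}$, the two new labels are independent. The chain rule and subadditivity of entropy give $J\le2\sum_tj_t$.

We use twice that a conditional distribution maximizes the expected logarithmic score. First, $\pi(\cdot\mid X,\tilde Y)$ is a function of $F_n$, so $G_{\rm rel}\le J$. Second, the predictive distribution

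$$q_t=\sum_{\theta'}\pi(\theta'\mid x_{<t},\tilde y_{<t})\,p_{\theta'}(\cdot\mid x_t)$$

is a function of $F_{t-1}$. Telescoping Bayes' formula therefore gives

$$G_{\rm rel}=\sum_t\mathbb E\log\frac{p_\theta(\tilde y_t\mid x_t)}{q_t(\tilde y_t)}\ge\sum_tj_t\ge J/2.$$

Both arguments also apply with $Y$ in place of $\tilde Y$. Hence $G_{\rm act},G_{\rm rel}\in[J/2,J]$, which proves the inequalities.

For sharpness, let $\theta$ be a uniform bit. One instance reveals $\theta$ with probability $q$ and otherwise returns a blank. A second instance always returns a blank. Each gain equals $\log2$ times the probability of a revealing label. Consider two strategies as $n\to\infty$.

- Query the first instance until it reveals $\theta$, then switch to the second. The number $N$ of informative queries is geometric, so $G_{\rm rel}/G_{\rm act}\to1-\mathbb E(1-q)^N=1/(2-q)$.
- Query the first instance once. Keep querying it if it revealed $\theta$, and otherwise switch. Then $G_{\rm rel}/G_{\rm act}\to(q+(1-q)q)/q=2-q$.

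Letting $q\to0$ completes the proof. □

### A.2 Proof of Proposition 2

Let $S=\sum_tx_tx_t^\top$ and $\Sigma=(I+S)^{-1}$. Given the collected data $D$, the posterior is $\mathcal N(\mu,\Sigma)$, where $\mu=\Sigma\sum_tx_ty_t$. The conditional actual risk is $\frac12\operatorname{tr}(Q\Sigma)$.

The estimate from fresh labels is $\tilde\theta=\Sigma(S\theta+\xi)$, where $\xi\sim\mathcal N(0,S)$ given $(D,\theta)$. Thus $\tilde\theta-\theta=\Sigma(\xi-\theta)$, and

$$\begin{aligned}\mathbb E[(\tilde\theta-\theta)(\tilde\theta-\theta)^\top\mid D]&=\Sigma\mu\mu^\top\Sigma+\Sigma^3+\Sigma-\Sigma^2\\&=\tfrac34\Sigma+\Sigma\mu\mu^\top\Sigma+\Sigma\big(\Sigma-\tfrac12I\big)^2.\end{aligned}\tag{4}$$

The last two terms are positive semidefinite, so $R_{\rm rel}\ge\frac34R_{\rm act}$.

For sharpness, take $Q=I$. Query the standard basis, obtaining a label vector $y\in\mathbb R^d$, and then query $x_{d+1}=y$. The matrix $\Sigma$ has eigenvalue $s=1/(2+\|y\|^2)$ along $u=y/\|y\|$ and eigenvalue $1/2$ on $u^\perp$. The vector $\mu$ is parallel to $u$. By Jensen's inequality,

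$$\mathbb E[\|\Sigma\mu\|^2\mid y]\le s^2\,\mathbb E[(u^\top\theta)^2\mid y]=s^2\big(\|y\|^2/4+1/2\big)\le1/8.$$

Equation 4 gives $2R_{\rm rel}=3d/8+O(1)$, whereas $2R_{\rm act}=d/2+O(1)$.

Finally, let $B^\star$ minimize $\frac12\operatorname{tr}(Q\Sigma)$ over batches of the given size, and call the minimum $R^\star$. This quantity does not depend on labels, so every sequential strategy has actual risk at least $R^\star$. The fixed batch $B^\star$ has relabeled risk $R^\star$. Reflection therefore satisfies $\frac34R_{\rm act}\le R_{\rm rel}\le R^\star$. □

## B Derivation of the Capacity

The proof of Theorem 3 has three parts. We first record two coding lemmas, then construct the strategy, and finally prove the converse. For a distribution $P_{A,U}$, abbreviate

$$I_1=I(A;Z\mid U),\qquad I_2=I(A;Z,\tilde Z\mid U),\qquad T=\mathbb E\,D_{\rm KL}(W_A\|W_U).$$

### B.1 Two Coding Lemmas

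The first lemma is the classical strong converse with feedback. We include its proof because we need two kinds of queries.

**Lemma 5.** *In the stump model, suppose an adaptive procedure makes $n_0$ queries answered by two independent labels each, followed by a random number $N$ of queries answered by one label each. If $n_0C_{\rm two}+n_1C\le(1-\delta)\log M$ with $\delta>0$, then every estimator satisfies*

$$P(\hat\theta=\theta,\ N\le n_1)=O(1/\log M).$$

*The constant depends only on $W$ and $\delta$.*

*Proof.* By stopping or padding the procedure, assume $N=n_1$, and fix its internal randomness. There are distributions $Q_1,Q_2$ with $D_{\rm KL}(W_a\|Q_1)\le C$ and $D_{\rm KL}(W_a\otimes W_a\|Q_2)\le C_{\rm two}$ for all $a$ (Gallager, 1968, Theorem 4.5.1).

Let $\bar Q=Q_2^{\otimes n_0}\otimes Q_1^{\otimes n_1}$, and let $P_\theta$ be the law of the label sequence. Under $P_\theta$, the variable $\iota=\log(P_\theta/\bar Q)$ is a sum of $O(\log M)$ bounded increments whose conditional means total at most $(1-\delta)\log M$. Chebyshev's inequality for its martingale part gives $P_\theta(\iota>(1-\delta/2)\log M)=O(1/\log M)$. On the remaining event,

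$$\frac1M\sum_\theta P_\theta\big(\hat\theta=\theta,\ \iota\le(1-\delta/2)\log M\big)\le M^{-\delta/2}\sum_\theta\bar Q(\hat\theta=\theta)=M^{-\delta/2}.\qquad\square$$

The second lemma concerns a *block* of length $\ell$, with indices $v\in[m]$ and true index $v^\star$. Draw $U_1,\dots,U_\ell$ independently from $P_U$. Given these, draw all $A_t(v)\sim P_{A\mid U=U_t}$ independently. Draw $Z_t,\tilde Z_t$ independently from $W_{A_t(v^\star)}$. Define

$$L(v)=\prod_tW_{A_t(v)}(Z_t),\qquad\tilde L(v)=\prod_tW_{A_t(v)}(\tilde Z_t),$$

$$\lambda(v)=\frac{\tilde L(v)}{\tilde L(v^\star)},\qquad\lambda(\circ)=\frac{\prod_tW_{U_t}(\tilde Z_t)}{\tilde L(v^\star)}.$$

With $H_0=H(Z\mid A)$, the *list* of the block is $\Lambda=\{v:L(v)\ge e^{-\ell(H_0+\delta)}\}$. It does not depend on the fresh labels.

**Lemma 6.** *Fix $\delta>0$ and a finite $\tau<T$. There is $c>0$ such that, for any $m$ and any fixed weights $w_v\ge0$, the following hold with probability at least $1-7e^{-c\ell}$:*

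- *(a) $v^\star\in\Lambda$;*
- *(b) $\sum_{v\in\Lambda\setminus\{v^\star\}}\lambda(v)\le m\,e^{-\ell(I_2-4\delta)}$;*
- *(c) $\sum_{v\ne v^\star}w_v\lambda(v)\le e^{-\ell(I_1-3\delta)}\sum_{v\ne v^\star}w_v$;*
- *(d) $\lambda(\circ)\le e^{-\ell\tau}$.*

*Proof.* By Hoeffding's inequality, each of the following four bounds fails with exponentially small probability:

$$L(v^\star)\ge e^{-\ell(H_0+\delta)},\qquad\tilde L(v^\star)\ge e^{-\ell(H_0+\delta)},$$

$$\prod_tP(Z_t,\tilde Z_t\mid U_t)\le e^{-\ell(I_2+2H_0-\delta)},\qquad\prod_tP(\tilde Z_t\mid U_t)\le e^{-\ell(I_1+H_0-\delta)}.$$

The first is (a). Conditionally on $(U_t,Z_t,\tilde Z_t)_t$, the last two products are the expectations of $L(v)\tilde L(v)$ and $\tilde L(v)$ for $v\ne v^\star$. By Markov's inequality, outside two further events of probability at most $e^{-\delta\ell}$ each,

$$\sum_{v\ne v^\star}L(v)\tilde L(v)\le m\,e^{-\ell(I_2+2H_0-2\delta)},\qquad\sum_{v\ne v^\star}w_v\tilde L(v)\le e^{-\ell(I_1+H_0-2\delta)}\sum_{v\ne v^\star}w_v.$$

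Dividing the second bound by $\tilde L(v^\star)$ gives (c). Dividing the first and using the lower bound on $L(v)$ for $v\in\Lambda$ gives (b).

Finally, $-\log\lambda(\circ)$ is a sum of i.i.d. variables with mean $T$ and finitely many values in $(-\infty,\infty]$. If the value $\infty$ occurs, replace it by a constant large enough that the mean exceeds $\tau$. Hoeffding's inequality gives (d). □

### B.2 Achievability

**Parameters.** Fix a finite $\beta\ge1$, a distribution $P_{A,U}$, and rates $0<\rho<\rho'<\min\{I_2,\beta T\}$. Choose $\delta\in(0,1/4)$ with $\rho'<I_2-4\delta$, and choose $\tau\in(\rho'/\beta,T)$. Fix symbols $a,u$ with $W_a\ne W_u$. Choose positive integers $r$ and then $k$ such that

$$r\,D_{\rm KL}(W_a\|W_u)>\rho'+1,\qquad k\rho'>(k+r)\rho.$$

Set $\ell=\lfloor n/(k+r)\rfloor$ and $m=\lceil e^{\rho'\ell}\rceil$. For large $n$, we have $m^k\ge M$, so the features can be named by distinct strings $v=(v_1,\dots,v_k)\in[m]^k$.

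**Strategy.** Use $k$ batches of length $\ell$, each with independently drawn variables $U_{j,t}$ and $A_{j,t}(\cdot)$ as in a block. Feature $v$ is *alive* in batch $j$ if $v_i\in\Lambda_i$ for all $i<j$. The $t$-th instance of batch $j$ has coordinates

$$x_v=\begin{cases}A_{j,t}(v_j),&v\text{ is alive},\\U_{j,t},&\text{otherwise}.\end{cases}$$

The observed labels determine $\Lambda_j$. A final confirmation batch spends the remaining $n-k\ell\ge r\ell$ queries on one instance. It has value $a$ on the features that are still alive and value $u$ on all others.

**Error probability.** Couple the run with $k$ independent blocks whose true indices are the digits $\theta_1,\dots,\theta_k$, and with confirmation labels from $W_a$. The two processes agree as long as $\theta$ is alive.

With probability tending to one, Lemma 6 holds in every block with unit weights, so $\theta$ stays alive. By the law of large numbers, also with probability tending to one, the fresh confirmation labels give each eliminated feature a likelihood ratio $\lambda_{\rm conf}\le e^{-(\rho'+1)\ell}$ relative to $\theta$.

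On these events, we bound

$$S_\beta=\sum_{v\ne\theta}\left(\frac{p_v(\tilde Y\mid X)}{p_\theta(\tilde Y\mid X)}\right)^{\beta},$$

using $\sum_iz_i^\beta\le(\sum_iz_i)^\beta$ for $z_i\ge0$. Put $\epsilon_\ell=me^{-\ell(I_2-4\delta)}$, which tends to zero. By (b), the surviving features contribute at most $(1+\epsilon_\ell^\beta)^k-1\to0$.

A feature first eliminated after batch $j$ has likelihood ratio

$$\prod_{i\le j}\lambda_i(v_i)\ \prod_{i>j}\lambda_i(\circ)\ \lambda_{\rm conf}.$$

Sum its $\beta$-th power digit by digit. For large $\ell$:

- each digit $i<j$ lies in $\Lambda_i$ and contributes a factor at most $2$, by (b);
- digit $j$ differs from $\theta_j$ and contributes at most $(me^{3\delta\ell})^\beta$, by (c);
- each digit $i>j$ contributes at most $me^{-\beta\tau\ell}\le1$, by (d).

All eliminated features together therefore contribute at most

$$k\,2^k\big(me^{3\delta\ell}e^{-(\rho'+1)\ell}\big)^\beta\to0.$$

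Thus $S_\beta\to0$ in probability. The learner selects $\theta$ with probability $1/(1+S_\beta)$, so $\rho$ is achievable with $k+1$ batches.

For maximum likelihood, let $\rho<C_{\rm two}$. Take $U$ constant and let $A$ attain $C_{\rm two}$. Then $T>0$, so some finite $\beta\ge1$ satisfies $\beta T>\rho$. The corresponding strategy works, because $S_\beta<1$ makes $\theta$ the unique likelihood maximizer.

### B.3 Converse

Consider a strategy with relabeled error at most $\epsilon<1/2$. By fixing its best random seed, we may assume it is deterministic. Draw a time $t^\circ\in[n]$ and a feature $\theta^\circ\in[M]$ uniformly and independently of everything else. Set

$$A=x_{t^\circ,\theta},\qquad U=x_{t^\circ,\theta^\circ},\qquad(Z,\tilde Z)=(y_{t^\circ},\tilde y_{t^\circ}).$$

Given $(A,U)$, the last two variables are independent with law $W_A$. We show that this one distribution satisfies both constraints in equation 2.

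**Information constraint.** Use $F_t$ from App. A.1. Since $\theta^\circ$ is independent of the run and $x_{t,\theta^\circ}$ is a function of $(F_{t-1},\theta^\circ)$,

$$H(y_t,\tilde y_t\mid F_{t-1})=H(y_t,\tilde y_t\mid F_{t-1},\theta^\circ)\le H(y_t,\tilde y_t\mid x_{t,\theta^\circ}).$$

Fano's inequality and the chain rule give

$$(1-\epsilon)\log M-\log2\le I(\theta;F_n)\le n\big[H(Z,\tilde Z\mid U,t^\circ)-H(Z,\tilde Z\mid A)\big]\le nI_2.\tag{5}$$

Since $I_2\le C_{\rm two}$, this proves the converse for maximum likelihood.

**Likelihood constraint.** Let $\beta<\infty$. If $T=\infty$, there is nothing to prove. Otherwise,

$$\Gamma=\frac1M\sum_{v\in[M]}\log\frac{p_\theta(\tilde Y\mid X)}{p_v(\tilde Y\mid X)}$$

is finite almost surely and has mean $nT$. By the arithmetic–geometric mean inequality, the conditional success probability $s=1/(1+S_\beta)$ satisfies $s\le e^{\beta\Gamma}/M$. Since $\mathbb E s\ge1-\epsilon$, we have $s\ge1/2$ with probability at least $1-2\epsilon$. On this event, $\beta\Gamma\ge\log(M/2)$.

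Given $(\theta,X)$, the fresh labels have law $p_\theta(\cdot\mid X)$. Hence

$$\mathbb E e^{-\Gamma}\le\frac1M\sum_v\mathbb E\frac{p_v(\tilde Y\mid X)}{p_\theta(\tilde Y\mid X)}\le1,$$

so the negative part of $\Gamma$ has mean at most $1$. It follows that

$$n\beta T\ge(1-2\epsilon)\log(M/2)-\beta.\tag{6}$$

Divide equations 5 and 6 by $n$, and let $n\to\infty$ and $\epsilon\to0$. This proves Theorem 3. □

### B.4 Examples

**Full support.** Let $A$ attain $C$, with output law $Q_1$, and take $U\equiv u$ with $W_u\ne Q_1$. Then

$$I_2=C+I(A;\tilde Z\mid Z),\qquad T=C+D_{\rm KL}(Q_1\|W_u)>C.$$

If all rows have full support, conditioning on $Z$ preserves the support of $A$. That support contains symbols with distinct rows, so $I_2>C$ as well.

**Symmetric binary noise.** Uniform $A$ attains both capacities, by symmetry and concavity. Take $U\equiv0$ and put $s=1-2p$. Then

$$C=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)},\qquad T=s\operatorname{artanh}s=\sum_{j\ge1}\frac{s^{2j}}{2j-1}>2C\ge C_{\rm two}.\tag{7}$$

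Thus $C_{\rm rel}(\beta)=C_{\rm two}$, and computing the entropy of $(Z,\tilde Z)$ gives equation 3. Writing $C=C(s)$, we have $C_{\rm two}=2C(s)-C(s^2)$, so the ratio tends to $2$ as $s\to0$.

**Many classes.** With $c$ classes and $s=c^{-1/2}$, let $W_a=s\delta_a+(1-s)\mathrm{Unif}[c]$. As $c\to\infty$, both $C=D_{\rm KL}(W_a\|\mathrm{Unif}[c])$ and

$$D_{\rm KL}(W_a\|W_u)=s\log\Big(1+\frac{cs}{1-s}\Big),\qquad a\ne u,$$

are asymptotic to $\frac s2\log c$. Hence $C_{\rm rel}(1)\sim C$. For uniform $A$, bounding KL divergence by chi-squared divergence gives $I(Z;\tilde Z)\le(c-1)s^4=o(C)$. Therefore $C_{\rm two}=2C-I(Z;\tilde Z)\sim2C$.

## C Analysis of Reflection with Rare Bins

We prove Theorem 4 in four steps. We rewrite reflection as minimizing error plus a price per cube query, exhibit a short batch with small relabeled error, and deduce that reflection buys too few cube labels. We then treat the two baselines. All $o(1)$ terms are uniform in the batch sizes and the cycle.

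Define

$$t^\star=\frac{1-\alpha C_{\rm two}}{C},\qquad\Delta=\frac{\alpha(C_{\rm two}-C)}{C}>0.$$

Then $\alpha+t^\star+\Delta=1/C$. Since $C_{\rm two}\le2C$ and $\alpha\le1/(3C)$, we also have $t^\star\ge\alpha$. Fix $0<\zeta<\min\{t^\star,\varepsilon\Delta/4\}$ and put $n_1=\lceil(t^\star+\zeta)\log M\rceil$. For large $M$, we have $n_1\le b_1$.

### C.1 A Price per Query

The likelihood factorizes over $\theta$ and the bins. Let $e_\theta(X)$ be the probability that maximum likelihood selects a wrong feature from fresh labels on $X$. It depends only on the cube instances of $X$.

Let $g(\nu)$ be the error of a majority vote on $\nu$ labels, with random tie-breaking. If $X$ contains bin $j$ exactly $\nu_j$ times, its expected risk under fresh labels is

$$p+(1-2p)\Big[\frac{1-1/K}{2}\,e_\theta(X)+\frac1{K^2}\sum_{j=1}^Kg(\nu_j)\Big].\tag{8}$$

We have $g(\nu)=\frac12\big(1-\mathrm{TV}(W_0^{\otimes\nu},W_1^{\otimes\nu})\big)$. Subadditivity of total variation gives

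$$g(\nu)-g(\nu+1)\le\tfrac12(1-2p)=g(0)-g(1).$$

Thus the best use of a bin query is a previously unqueried bin. Enough such bins remain in every cycle, because $\sum_ib_i\le K$. By equation 8, querying one is worth the same as reducing $e_\theta$ by

$$\eta=\frac{1-2p}{K(K-1)}.$$

Consequently, the cube part of reflection's batch minimizes

$$\mathbb E[e_\theta(X_{i-1}\oplus B)\mid D_{i-1}]+\eta|B|\tag{9}$$

over all cube batches $B$ of size at most $b_i$.

Let $N_i$ be the total number of cube queries in batches $1,\dots,i$. Comparing the minimizer of equation 9 with the empty batch and taking expectations shows that

$$\mathbb E\,e_\theta(X_i)+\eta\,\mathbb E N_i\quad\text{is nonincreasing in }i.\tag{10}$$

### C.2 A Short Batch with Small Relabeled Error

The initial batch is a block with $m=M$, uniform $A$ and $U\equiv0$. Here $I_1=C$ and $I_2=C_{\rm two}$. By equation 7, we may take $\tau=2C$ in Lemma 6. Let $\Lambda$ be the list of this block and $\lambda_0$ its fresh likelihood ratios.

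Consider a candidate batch of $n_1$ cube instances. Features in $\Lambda$ receive independent uniform bits, and all other features receive $0$. Apply Lemma 6 to the initial batch with unit weights. Conditionally on that block, apply it to the candidate batch with weights $w_v=\lambda_0(v)\mathbf 1\{v\in\Lambda\}$.

Listed competitors are controlled by (b) in the first block and (c) in the second. Unlisted competitors are controlled by (c) in the first and (d) in the second. Thus, for some $c'>0$ and all large $M$, with probability at least $1-M^{-c'}$,

$$S_1\le Me^{-n_0(C_{\rm two}-4\delta)-n_1(C-3\delta)}+Me^{-n_0(C-3\delta)-2Cn_1}.$$

By definition, $\alpha C_{\rm two}+t^\star C=1$. Since $t^\star\ge\alpha$, we also have

$$\alpha C+2t^\star C\ge2\alpha C+t^\star C\ge1.$$

Both terms are therefore at most $M^{-\zeta C/2}$, provided $\delta$ was fixed sufficiently small. In particular $S_1<1$, so the candidate has relabeled identification error at most $M^{-c'}$.

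The constant $c'$ does not depend on $K$. Set $\gamma=c'/3$, so that $M^{-c'}\le\eta$ for large $M$. The candidate uses only $D_0$ and independent randomness, so reflection does at least as well in equation 9. Together with equation 10, this gives, for every $i\ge1$,

$$\mathbb E\,e_\theta(X_i)+\eta\,\mathbb E N_i\le\eta(n_1+1).\tag{11}$$

Since $\eta(n_1+1)\to0$, equation 8 yields $R_{\rm rel}\le p+o(1)$.

### C.3 The Actual Risk

Equation 11 bounds the mean of $N_i$. We first show that $N_i$ is rarely much below this bound, which will imply that it is rarely much above it.

The relabeled estimator after the first batch can be computed from two labels for each initial instance and one fresh label for each of the $N_1$ new cube instances. It is correct with probability $1-o(1)$, by equation 11. Since $\alpha C_{\rm two}+(t^\star-\zeta)C=1-\zeta C$, Lemma 5 gives

$$P\big(N_1\le(t^\star-\zeta)\log M\big)=o(1).\tag{12}$$

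Let $V=N_i/\log M-(t^\star-\zeta)$. Equation 11 gives $\mathbb EV\le2\zeta+o(1)$. Since $N_i\ge N_1$ and $V\ge-t^\star$, equation 12 shows that the negative part of $V$ has mean $o(1)$. Markov's inequality for the positive part yields

$$P\big(N_i>(t^\star+\Delta/2)\log M\big)\le\frac{4\zeta}{\Delta}+o(1)\le\varepsilon+o(1).$$

Outside this event, reflection has collected at most $(1/C-\Delta/2)\log M+1$ cube labels, including the initial batch. The bin parameters and their label sequences can be generated in advance, independently of $\theta$, and treated as internal randomness. Lemma 5 with no double queries therefore applies to the actual estimator. It gives $P(\hat\theta=\theta)\le\varepsilon+o(1)$.

A wrong stump has zero-one risk $1/2$ on the cube. Hence, for large $M$,

$$R_{\rm act}\ge\frac{1-1/K}{2}\big(1-\varepsilon-o(1)\big)\ge\frac12-\varepsilon.$$

### C.4 Myopic and Random Selection

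Under random sampling, the first $\lceil2\log M/C\rceil$ new instances all lie in the cube with probability $1-O(\log M/K)$. Given their number $\ell$, all collected cube instances are independent and uniform. The design is nonadaptive, so its original and fresh labels have the same law.

For $\ell\ge2\log M/C$, Lemma 6(c) with unit weights and $\delta<C/6$ bounds the sum of competing likelihood ratios by $Me^{-\ell(C-3\delta)}=o(1)$, with probability $1-o(1)$. Equation 8 gives $R_{\rm act}\le p+o(1)$.

The myopic strategy minimizes the conditional actual risk after the first batch, so it does at least as well as random sampling. This proves Theorem 4. □
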